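\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ldet}{ldet}
\newcommand{\Out}{^{\mathrm{out}}}
\newcommand{\In}{^{\mathrm{in}}}
\newcommand{\T}{^{\mathsf{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{Tridiagonal Maximum-Entropy Sampling\\ by Plain Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the maximum-entropy sampling problem (MESP), one looks for the
greatest principal minor of prescribed order of a covariance matrix $C$.
Al-Thani and Lee proved that MESP has a polynomial algorithm if $C$ or
$C^{-1}$ is tridiagonal, or is supported on a spider with a bounded
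number of legs.

We give a simpler proof. The usual in/out branching, which is valid for
every covariance matrix, is already such an algorithm, once equal
subproblems are identified. In the tridiagonal case, all subproblems at a
given depth have the same ``out'' child, so their number grows by at most
one per step. A spider is handled by repeating this observation leg by leg.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our data are a real symmetric positive-semidefinite matrix $C$, possibly
singular, with rows and columns indexed by $N_n:=\{1,\ldots,n\}$, and a
budget $s\in N_n$. We write $C[S,T]$ for the submatrix with rows $S$ and
columns $T$, and $\ldet$ for $\log\det$, with $\log 0:=-\infty$. The
\emph{maximum-entropy sampling problem} of \cite{SW} asks for a set
attaining
\begin{equation}\tag{MESP}
z(C,s):=\max\left\{\ldet C[S,S] ~:~ S\subseteq N_n,~ |S|=s\right\}.
\end{equation}
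Such a set picks out $s$ components of greatest joint entropy from a
Gaussian vector with covariance $C$. The \emph{support graph} $G(C)$ has
vertex set $N_n$, with distinct $i$ and $j$ adjacent when $C_{ij}\neq0$.
We count arithmetic operations and comparisons at unit cost.

MESP is NP-hard (see \cite{KLQ}), even if $G(C)$ is a star (see
\cite{Ohsaka}). Al-Thani and Lee \cite[Theorems 2 and 3]{AL} solved it in
$\mathcal{O}(n^5)$ operations for $C$ or $C^{-1}$ tridiagonal (up to
symmetric permutation), and in polynomial time for $G(C)$ or $G(C^{-1})$ a
spider with a bounded number of legs. They cut a solution into connected
``pieces'', tabulate the determinants of all possible pieces, and recurse
on the last piece. Fampa and Lee \cite{FL} streamlined that recursion,
still working with pieces and their determinants. For spiders, they add a
case distinction on the body, a formula for the determinant of the piece
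through the body, a table for each leg, and a maximization that combines
the legs. By a separate argument, based on the Markov and Monge
properties, they bring the tridiagonal case down to $\mathcal{O}(n^2)$
operations. Earlier, Krause and Guestrin \cite{KG} gave dynamic programs
for selecting observations in chain graphical models and in trees with few
leaves.

Our aim is a simpler proof of the two theorems of \cite{AL}; we improve on
the $\mathcal{O}(n^5)$ bound, but we do not try to match the
$\mathcal{O}(n^2)$ bound. The proof has no pieces, no table of
determinants, and no formula for combining legs. It uses one two-term
recursion, which holds for every $C$. The structure of $C$ serves only to
count subproblems.

The recursion is not new. It is the branching rule of \cite{KLQ}, it is
used in \cite{GT} to calculate all principal minors of a matrix, and a
single step of it is applied to stars in \cite[Section 3]{AL}. Merging
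equal subproblems is the idea behind decision diagrams, which have been
developed for convex quadratic optimization with indicator variables in
\cite{GHL,CFGHL}. In particular, for that problem, \cite{CFGHL} processes
a rooted tree with $k$ leaves starting from the leaves, and obtains a
diagram with $\mathcal{O}(n^{k+1})$ nodes by counting cuts of the tree.
What we add is the observation that the standard branching for MESP
collapses in the same way, together with a very short count.

In Section~\ref{sec:tri}, we state the recursion and settle the
tridiagonal case, in $\mathcal{O}(n^3)$ operations.

In Section~\ref{sec:spider}, we deduce the result for spiders with $r$
legs, and at no extra effort for all trees with $r$ leaves, in
$\mathcal{O}(n^{r+1})$ operations. We close with graphs having few
connected subgraphs, an extension that is indicated in \cite{AL}.

\section{Tridiagonal matrices}\label{sec:tri}

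We first dispose of inverses. For nonsingular $C$, Jacobi's identity is
\begin{equation}\label{eq:jacobi}
\det C[S,S]=\det C\cdot\det C^{-1}[N_n\setminus S,N_n\setminus S].
\end{equation}
(This is $\det(CX)=\det C\cdot\det X$, where $X$ takes its columns in $S$
from $I_n$ and its other columns from $C^{-1}$.) So the optimal sets for
$(C,s)$ are the complements of those for $(C^{-1},n-s)$, and we may
exchange $C$ for $C^{-1}$ at a cost of $\mathcal{O}(n^3)$ operations.

For a positive-semidefinite matrix $A$, let $\delta(A,t)$ be its greatest
principal minor of order $t$, where $\delta(A,0):=1$, and $\delta(A,t):=0$
if $t$ exceeds the order of $A$. Thus $z(C,s)=\log\delta(C,s)$. If $A$ is
nonempty, we split off its first row and column and define its two
\emph{children}:
\[
A=\begin{pmatrix} a & b\T\\ b & B\end{pmatrix},
\qquad A\Out:=B,
\qquad A\In:=B-\tfrac1a\, bb\T .
\]
If $a=0$, then semidefiniteness forces $b=0$, and we put $A\In:=B$. Both
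children are positive semidefinite, because $A\Out$ is a principal
submatrix of $A$, and $\Diag(a,A\In)$ is congruent to $A$.

\begin{lemma}\label{lem:branch}
For $t\geq1$, we have
$\delta(A,t)=\max\left\{\delta(A\Out,t),~ a\,\delta(A\In,t-1)\right\}$.
\end{lemma}

\begin{proof}
Let $u$ be the first index of $A$, and let $S$ be a set of other indices.
Then $A[S,S]=A\Out[S,S]$, and one step of Gaussian elimination gives
$\det A[S+u,S+u]=a\det A\In[S,S]$ (both sides vanish if $a=0$). Now
maximize, noting that $a$ and all of these minors are nonnegative.
\end{proof}

The matrices obtained from $C$ by passing to a child $j$ times are its
\emph{descendants of depth $j$}; they keep the indices $j+1,\ldots,n$.
Suppose that we have a list of all descendants, each with pointers to its
two children (repetitions do no harm). Working from depth $n$ back to
depth $0$, Lemma~\ref{lem:branch} gives $\delta(A,0),\ldots,\delta(A,s)$
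in $\mathcal{O}(s)$ operations per listed matrix $A$. To get an optimal
set, we follow maximizing terms from $\delta(C,s)$ and record the indices
of the in-steps (if $\delta(C,s)=0$, then every $s$-set is optimal). So we
need only produce a short list.

\begin{theorem}\label{thm:tri}
If $C$ or $C^{-1}$ is tridiagonal, possibly after a symmetric permutation,
then $\mathcal{O}(n^3)$ operations suffice to solve MESP.
\end{theorem}

\begin{proof}
By \eqref{eq:jacobi}, we may assume that $G(C)$ is a disjoint union of
paths. Numbering the vertices along these paths makes $C$ tridiagonal.

If $A$ is tridiagonal, then only the first entry of $b$ can be nonzero, so
$A\In$ and $A\Out$ differ at most in the top-left entry. By induction,
every descendant agrees with $C$ except perhaps in its own top-left entry.
An out-step deletes that entry. Hence \emph{all descendants of a given
depth have the same out-child}.

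So, to list the next depth, we write down this one out-child, and the
in-child of each matrix of the current depth. This gives at most $j+1$
matrices of depth $j$, and $\mathcal{O}(n^2)$ in all. Each is stored as
its top-left entry, and is formed in $\mathcal{O}(1)$ operations.
Lemma~\ref{lem:branch} then takes $\mathcal{O}(n^2s)$ operations.
\end{proof}

\begin{example}
Let $C$ be tridiagonal, with $2$ on the diagonal and $1$ next to it. An
out-step resets the top-left entry $x$ to $2$, and an in-step replaces it
with $2-1/x$. So, for $j<n$, the $2^j$ ways of deciding on the first $j$
indices lead to just $j+1$ matrices, with top-left entries
$2,\frac32,\frac43,\ldots,\frac{j+2}{j+1}$.
\end{example}

\begin{remark}
For tridiagonal $C$, a descendant is determined by its depth and by the
number $\ell$ of in-steps since the last out-step (or since the start),
and its values are needed only for $t\leq s-\ell$. Dropping the
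descendants with $\ell>s$ gives the $\mathcal{O}(ns^2)$ bound of
\cite[Theorem 4]{FL}. The top-left entries are the pivots from which
\cite[Lemma 2]{FL} calculates the determinants of pieces; here, they are
themselves the subproblems.
\end{remark}

\section{Spiders}\label{sec:spider}

A \emph{spider} with $r$ legs is a tree formed by joining one vertex to an
end of each of $r$ disjoint paths. If $r\leq2$, then it is a path, and if
$r\geq2$, then it has $r$ leaves. The number of leaves is all that
matters.

\begin{theorem}\label{thm:spider}
Let $r\geq2$. If $G(C)$ or $G(C^{-1})$ is a spider with $r$ legs, or any
tree with $r$ leaves, then $\mathcal{O}(n^{r+1})$ operations suffice to
solve MESP.
\end{theorem}

\begin{proof}
By \eqref{eq:jacobi}, we may assume that $G(C)$ is the tree. By induction
on $r$, we number its vertices and list the descendants so that at most
$n^{r-1}$ matrices are listed at each depth, all agreeing with $C$ off the
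diagonal. For $r=2$, the tree is a path, and we did this in the proof of
Theorem~\ref{thm:tri}.

For $r\geq3$, walk from a leaf to the nearest vertex $v$ of degree at
least three, and give the numbers $1,\ldots,m$, in order, to the vertices
met before $v$. The only later neighbor of a vertex $i<m$ is $i+1$. So, as
before, the descendants of each depth $j<m$ agree with $C$ outside their
top-left entry and share their out-child. This lists at most $m+1\leq n$
matrices at each depth up to $m$. The only later neighbor of $m$ is $v$,
so the matrices of depth $m$ agree with $C$ outside the entry $(v,v)$.
Their common support graph is therefore a tree with $r-1$ leaves. Number
that tree inductively, and continue from each of these matrices
separately. At each further depth, we list at most $n\cdot n^{r-2}$
matrices, which completes the induction.

The list has $\mathcal{O}(n^r)$ matrices. Storing only diagonals, we spend
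$\mathcal{O}(n)$ operations to form each one and to apply
Lemma~\ref{lem:branch} to it.
\end{proof}

\begin{remark}
For rational $C$, these algorithms are polynomial in the bit model too.
If a descendant $A$ is reached using nonzero pivots at the indices in $T$,
then $A_{ik}=\det C[T+i,T+k]/\det C[T,T]$ and
$\det A[S,S]=\det C[T\cup S,T\cup S]/\det C[T,T]$. So every stored entry
and every nonzero value of $\delta$ is a ratio of two minors of $C$, and
has polynomial encoding length.
\end{remark}

Both theorems of \cite{AL} are now proved. It is indicated at the end of
\cite[Section 2]{AL} that the method of pieces extends to support graphs
with polynomially many connected subgraphs, provided that these can be
enumerated efficiently. Branching covers this case as well, and it needs
no such enumeration.

\begin{proposition}\label{prop:connected}
If $G(C)$ or $G(C^{-1})$ has at most $\kappa$ connected induced subgraphs,
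then $\mathcal{O}(n^3\kappa^2)$ operations suffice to solve MESP.
\end{proposition}

\begin{proof}
Again we may assume that the graph is $G:=G(C)$. Number its components one
after another, each in the reverse of a breadth-first order. Fix $j<n$,
and let $R:=\{j+1,\ldots,n\}$. Only the component of $G$ containing $j+1$
can meet both $R$ and its complement, and its vertices in $R$ induce a
connected subgraph.

Consider the descendant of depth $j$ whose in-steps are at the indices in
$T\subseteq N_j$. Deleted rows and columns have no effect on the others,
so this descendant arises from $C[T\cup R,T\cup R]$ by in-steps at the
indices in $T$. Each in-step changes entries only within its own component
of the induced subgraph $G[T\cup R]$. By our numbering, the only such
component that can meet both $T$ and $R$ is the one containing $j+1$; call
it $K$. So the descendant is unchanged if we replace $T$ with
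$T\cap K=N_j\cap K$. It is thus determined by $j$ and $K$, and there are
at most $\kappa$ descendants of depth $j$.

At each depth, form all children and remove duplicates by comparing them
entrywise, in $\mathcal{O}(n^2\kappa^2)$ operations. Then apply
Lemma~\ref{lem:branch}.
\end{proof}

Finally, we can see where the collapse stops. For a star with center $n$,
the descendants of depth $n-1$ are the numbers
$C_{nn}-\sum_{i\in T}C_{in}^2/C_{ii}$, for $T\subseteq N_{n-1}$. All
$2^{n-1}$ of them can be distinct, in keeping with the hardness result of
\cite{Ohsaka}.

\end{document}
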